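# Global reductions to MFCQ and the number of auxiliary variables they require

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the constant rank of the subspace component condition (CRSC), and under its recent relaxation C-CRSC, a system of $\mathcal C^1$ constraints can be rewritten near a feasible point so that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds. We ask what it costs to do this at all feasible points at once. If the feasible set is connected and CRSC holds everywhere, a single reduction suffices. Under C-CRSC, auxiliary variables may be unavoidable. We count them, admitting every $\mathcal C^1$ extended formulation that has a compact feasible set, satisfies MFCQ everywhere and creates no spurious KKT points. For a compact connected feasible set of dimension $d\ge2$ that is reducible to MFCQ around each point, $2d-1$ auxiliary variables suffice.

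Our main result concerns the system $X^2=X$, $\operatorname{tr}X=1$ in symmetric $\ell\times\ell$ matrices, which satisfies C-CRSC at every feasible point. For odd $\ell\ge3$, exactly $\ell$ auxiliary variables are needed, so the factorization $X=zz^\top$ is optimal. For every $\ell\ge2$, the number lies between $\ell-1-\rho(\ell)$ and $\ell$, where $\rho(\ell)\le 2\log_2\ell+2$ is the Radon–Hurwitz number. It is zero precisely for $\ell=2,4,8$.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be of class $\mathcal C^1$, and let $\Omega$ be the feasible set of

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0.\tag{NLP}$$

Several constraint qualifications (CQs) of constant-rank type turn into MFCQ once the constraints are rewritten. Lu [14] proved this for the constant rank CQ, and Minchenko [16] for the CRSC condition of [4]. The rewriting, called a *reduction*, deletes some constraints and turns some inequalities into equalities. Andreani, da Rosa and Secchin [2] studied the existence of a reduction as a CQ in its own right. They also introduced *constrained CRSC* (C-CRSC), which is weaker than CRSC and still gives a reduction to MFCQ. Under C-CRSC, these reductions preserve second-order information as well [3].

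All these results concern a neighbourhood of one point. A reformulation that is handed to a solver must be chosen before the solution is known, so it should be valid on the whole feasible set. This leads to our question: *if MFCQ can be restored around each feasible point, what is needed to restore it at all of them simultaneously?*

**Example 1.** For $\ell\ge2$, let $\mathbb S^\ell$ be the space of real symmetric $\ell\times\ell$ matrices, and consider the set of rank-one projectors

$$\mathcal P_\ell=\{X\in\mathbb S^\ell\mid X^2=X,\ \operatorname{tr}X=1\}.$$

This system satisfies C-CRSC at every feasible point. Nevertheless, for odd $\ell$, no $\mathcal C^1$ system in the variable $X$ describes $\mathcal P_\ell$ and satisfies MFCQ everywhere (see Example 2). With auxiliary variables $z\in\mathbb R^\ell$ we can write

$$X=zz^\top,\qquad z^\top z=1,\tag{1}$$

as in the Burer–Monteiro factorization [7]. The gradients in (1) are linearly independent, and its solution set is a compact double cover of $\mathcal P_\ell$. Hence no spurious Karush–Kuhn–Tucker (KKT) points appear.

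A compact extended formulation with MFCQ everywhere and no spurious KKT points will be called a *lift* (Definition 3). Our contributions are the following.

- *Under CRSC, local reductions are global.* If $\Omega$ is connected and CRSC holds everywhere, a reduction computed from the gradients at one feasible point is valid at all of them (Theorem 1).

- *A linear number of auxiliary variables suffices.* If $\Omega$ is compact, connected, of dimension $d\ge2$ and MFCQ-reducible everywhere, it has a lift with $2d-1$ auxiliary variables. We determine the least number when feasible values of these variables must be selectable continuously in $x$ (Theorem 2).

- *A linear number can be necessary.* For odd $\ell\ge3$, no lift of $\mathcal P_\ell$ has fewer auxiliary variables than (1). For every $\ell\ge 2$, at least $\ell-3-2\log_2\ell$ are needed (Theorem 3). This is our main result. It assumes no continuous selection, and it remains true if the lift is only required to satisfy CRSC.

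Thus CRSC and C-CRSC, which describe the same sets locally, differ globally by an unbounded number of variables.

We use several known ideas. The relation between regular equations for a submanifold and triviality of its normal bundle is classical; Lemma 3 is a version with inequalities. Our requirement on KKT points is the "1 ⇒ 1" property of Levin, Kileel and Boumal [13], who characterize it for parametrizations by manifolds. Lower bounds on the size of lifts are well developed for convex sets [8], where the obstructions are of a different kind.

A lift of $\mathcal P_\ell$ with finite fibres is a covering space embedded in a trivial bundle, a situation studied by Hansen [10]. For such lifts our bound for odd $\ell$ reduces to the Borsuk–Ulam theorem. The difficulty lies in fibres of arbitrary dimension and shape. To treat them we combine the difference map familiar from embedding theory with the results of Adams [1] and Atiyah [5] on vector fields on spheres.

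Section 2 collects the background. Section 3 treats reformulations in the original variables, and Section 4 constructs lifts. The lower bounds are proved in Section 5, and Section 6 lists what remains open.

**Notation.** The norm is Euclidean and $J(x)=\{j\mid g_j(x)=0\}$. We write $\nabla c$ for the transposed Jacobian of a map $c$, and $c_I$ for its components indexed by $I$. The unit sphere of $\mathbb R^{d+1}$ is $S^d$, and $\pi(x,z)=x$. The trivial vector bundle of rank $k$ is $\underline{\mathbb R}^k$. Cohomology is singular with coefficients in $\mathbb Z_2$, and $w_i$ denotes the $i$th Stiefel–Whitney class. Standard facts on vector bundles are taken from [12, 15].

## 2 CQs and locally MFCQ sets

For $x\in\Omega$, let $T_\Omega(x)$ be the Bouligand tangent cone, and let

$$L_\Omega(x)=\{v\mid\nabla h(x)^\top v=0,\ \nabla g_{J(x)}(x)^\top v\le0\}$$

be the linearized cone. Following [4], put

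$$J_-(x)=\{j\in J(x)\mid-\nabla g_j(x)=\nabla h(x)\lambda+\nabla g_{J(x)}(x)\mu\ \text{ for some }\lambda\text{ and }\mu\ge0\}.$$

**Definition 1.** A point $x^*\in\Omega$ satisfies

1. *MFCQ* if $\nabla h(x^*)$ has independent columns and some $v$, called an *MFCQ direction*, satisfies $\nabla h(x^*)^\top v=0$ and $\nabla g_{J(x^*)}(x^*)^\top v<0$;

2. *CRSC* [4] if $\{\nabla h(x),\nabla g_{J_-(x^*)}(x)\}$ has constant rank near $x^*$;

3. *C-CRSC* [2] if there are $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal J\subseteq J_-(x^*)$ such that
   - $\{\nabla h_{\mathcal I}(x),\nabla g_{\mathcal J}(x)\}$ has constant rank near $x^*$,
   - each $-\nabla g_j(x^*)$, $j\in\mathcal J$, has the form $\nabla h_{\mathcal I}(x^*)\lambda+\nabla g_{\mathcal J}(x^*)\mu$ with $\mu\ge0$,
   - $\{\nabla h(x),\nabla g_{J_-(x^*)}(x)\}$ has constant rank on $\{h_{\mathcal I}=0,\ g_{\mathcal J}=0\}$ near $x^*$;

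4. *MFCQ-reducibility* [2] if there are index sets $I'$, $J'$ and $J'_=\subseteq J_-(x^*)\setminus J'$ such that the *reduction*
$$\Omega'=\{x\mid h_{I'}(x)=0,\ g_{J'_=}(x)=0,\ g_{J'}(x)\le0\}\tag{2}$$
agrees with $\Omega$ near $x^*$ and satisfies MFCQ at $x^*$;

5. *Abadie's CQ* (ACQ) if $T_\Omega(x^*)=L_\Omega(x^*)$.

Each of these conditions implies the next; see [4] and [2, Theorems 2 and 5]. We need two properties of $J_-$.

**Lemma 1** ([16, Lemma 3.2]). *An index $j\in J(x)$ lies in $J_-(x)$ if and only if $\nabla g_j(x)^\top v=0$ for all $v\in L_\Omega(x)$.*

**Lemma 2** ([4, Lemma 5.3]). *Under CRSC at $x^*$, the functions $g_j$, $j\in J_-(x^*)$, vanish on $\Omega$ near $x^*$.*

**Definition 2.** An *MFCQ description* of a closed set $S\subseteq\mathbb R^n$ is a finite $\mathcal C^1$ system of equalities and inequalities whose solution set is $S$ and which satisfies MFCQ at every point of $S$. The set $S$ is *locally MFCQ* if each of its points has an open neighbourhood in which $S$ has such a description $c=0$, $\gamma\le0$.

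MFCQ persists at nearby feasible points. Hence $\Omega$ is locally MFCQ whenever it is MFCQ-reducible everywhere. A local description with $r$ equalities has three standard properties [9, 17].

(a) ACQ holds, and $\operatorname{span}T_S(x)=\ker\nabla c(x)^\top$.

(b) Near each point of $S$, we have $\operatorname{dist}(x,S)\le M\|(c(x),\gamma(x)_+)\|$ for some constant $M$.

(c) $S$ is a topological manifold with boundary, of dimension $n-r$. Its manifold interior consists of the points with no active inequality and is a $\mathcal C^1$ submanifold.

For (c), take a chart of $\{c=0\}$ whose last axis is an MFCQ direction. If some inequality is active, $S$ becomes the epigraph of a maximum of $\mathcal C^1$ functions.

By (a), the spaces

$$V_S(x)=\operatorname{span}T_S(x),\qquad N_S(x)=V_S(x)^\perp=\operatorname{range}\nabla c(x)$$

depend only on the set $S$, and they form continuous vector bundles with $V_S\oplus N_S=\underline{\mathbb R}^n$.

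## 3 Global reductions in the original variables

Under CRSC, the linear relations among the relevant gradients are constant along the feasible set. This makes reductions global.

**Theorem 1.** *Suppose that CRSC holds at every point of a connected component $C$ of $\Omega$, and fix $x^*\in C$. Let $I'$ and $J'_=\subseteq J_-(x^*)$ index a basis of the span of $\{\nabla h(x^*),\nabla g_{J_-(x^*)}(x^*)\}$, and put $J'=\{1,\dots,p\}\setminus J_-(x^*)$. Then (2) is a reduction satisfying MFCQ around every point of $C$. In particular, $C$ is open in $\Omega$ and has an MFCQ description.*

*Proof.* Take any $\bar x\in C$, put $c=(h,g_{J_-(\bar x)})$, and let $B$ index any basis among the columns of $\nabla c(\bar x)$. By the constant rank theorem, $c=\Psi\circ c_B$ near $\bar x$ for a $\mathcal C^1$ map $\Psi$ with $\Psi(0)=0$. Together with Lemma 2, this shows that near $\bar x$ the set $\Omega$ is given by

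$$c_B(x)=0,\qquad g_j(x)\le0\quad(j\notin J_-(\bar x)).\tag{3}$$

For each active $j\notin J_-(\bar x)$, Lemma 1 gives a vector of $L_\Omega(\bar x)$ along which $g_j$ has negative derivative. The sum $v$ of these vectors satisfies $\nabla c(\bar x)^\top v=0$ and is an MFCQ direction for (3).

Let $x\in\Omega$ be near $\bar x$. Since $c_B(x)=0$, we have $\nabla c(x)=\nabla c_B(x)\nabla\Psi(0)$. Therefore $\ker\nabla c(x)=\ker\nabla\Psi(0)$ does not depend on $x$.

We claim that $J_-(x)=J_-(\bar x)$. If $j\in J_-(\bar x)$, multiply the relation defining this membership by $v$. The result shows that $\mu$ is supported in $J_-(\bar x)$. The relation thus belongs to $\ker\nabla c(\bar x)$, so it also holds at $x$, where all the constraints involved are active. Hence $j\in J_-(x)$. Conversely, an MFCQ direction for (3) at $x$ lies in $L_\Omega(x)$. By Lemma 1, no index outside $J_-(\bar x)$ belongs to $J_-(x)$.

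So $J_-(x)$ and $\ker\nabla c(x)$ are locally constant on $C$, and hence constant. A basis at $x^*$ is then a basis at every $\bar x\in C$, and for this basis (3) is (2).

By (c), $C$ is open in $\Omega$, so $\Omega'\cap U=C$ for some open set $U$. To obtain an MFCQ description of $C$, add the inequality $\chi\le0$, where $\chi$ is smooth, equals $-1$ on $C$ and equals $1$ outside $U$. □

Without CRSC, we use the following gluing lemma.

**Lemma 3.** *A compact locally MFCQ set $S$ has an MFCQ description if and only if $N_S$ is a trivial bundle (of constant rank).*

*Proof.* The equality gradients of an MFCQ description form a frame of $N_S$.

Conversely, let the columns of $W(x)$ be a continuous frame of $N_S$. Around a given point, multiply the equalities of a local description by a constant matrix so that their gradients at that point are the columns of $W$. By compactness, we obtain finitely many descriptions $c_\alpha=0$, $\gamma_\alpha\le0$ on open sets $U_\alpha$ covering $S$, with

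$$\nabla c_\alpha=WA_\alpha,\qquad\|A_\alpha-I\|<1\quad\text{on }S\cap U_\alpha.$$

Choose smooth functions $\varphi_\alpha:\mathbb R^n\to[0,1]$, compactly supported in $U_\alpha$, such that the interiors of the sets $\{\varphi_\alpha=1\}$ cover $S$. Define

$$\hat h=\sum_\alpha\varphi_\alpha c_\alpha,\qquad\hat g_{\alpha j}=\varphi_\alpha\gamma_{\alpha j}+\varphi_\alpha-1,\qquad S'=\{\hat h=0,\ \hat g\le0\}\supseteq S.$$

On $S$ we have $\nabla\hat h=W\sum_\alpha\varphi_\alpha A_\alpha$. The last factor is a positive multiple of a matrix at distance less than one from $I$. Hence the columns of $\nabla\hat h$ are a basis of $N_S$.

If $\hat g_{\alpha j}$ is active at $x\in S$, then $\varphi_\alpha(x)=1$, $\gamma_{\alpha j}(x)=0$ and $\nabla\hat g_{\alpha j}(x)=\nabla\gamma_{\alpha j}(x)$. Take an MFCQ direction at $x$ for each description with $\varphi_\alpha(x)=1$. All of these lie in $T_S(x)$, so their sum is an MFCQ direction for $(\hat h,\hat g)$.

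It remains to compare $S'$ with $S$. Suppose that points $x^i\in S'\setminus S$ converge to $x^*\in S$, and choose $\alpha$ with $\varphi_\alpha=1$ near $x^*$. Let $\bar x^i$ be a nearest point of $S$ to $x^i$. Along a subsequence, $(x^i-\bar x^i)/\|x^i-\bar x^i\|\to v$. Since $\hat h$ vanishes at both points, $\nabla\hat h(x^*)^\top v=0$, and so $\nabla c_\alpha(x^*)^\top v=0$. It follows that $c_\alpha(x^i)=o(\operatorname{dist}(x^i,S))$. As $\gamma_\alpha(x^i)\le0$, this contradicts (b).

Thus $S'=S$ in a neighbourhood of $S$. One more inequality $\chi\le0$, as in Theorem 1, removes the rest of $S'$. □

**Example 2** (C-CRSC everywhere does not imply an MFCQ description). The map $u\mapsto uu^\top$, $u\in S^{\ell-1}$, identifies $\mathcal P_\ell$ with the projective space $\mathbb{RP}^{\ell-1}$. At $X=uu^\top$, the derivative of the constraints is $D\mapsto(XD+DX-D,\operatorname{tr}D)$. Its kernel is

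$$\{uv^\top+vu^\top\mid v\perp u\},$$

which is the tangent space of $\mathcal P_\ell$. Let $\mathcal I$ index a basis of the gradients at $X$. Near $X$, the set $\{h_{\mathcal I}=0\}$ is a manifold of dimension $\ell-1$ containing $\mathcal P_\ell$, so the two sets agree there. The rank of all the gradients is constant on $\mathcal P_\ell$, and C-CRSC holds with $\mathcal J=\emptyset$.

For odd $\ell\ge3$, the manifold $\mathcal P_\ell$ is not orientable, so its normal bundle is not trivial. By Lemma 3 it has no MFCQ description. By Theorem 1, it has no description satisfying CRSC everywhere either.

## 4 Lifts

Throughout this section, $\Omega$ is compact, connected and MFCQ-reducible at every point, and $d$ is its dimension.

**Definition 3.** A *lift* of $\Omega$ with $k\ge0$ auxiliary variables is a finite $\mathcal C^1$ system $\hat h(x,z)=0$, $\hat g(x,z)\le0$ on $\mathbb R^n\times\mathbb R^k$ whose solution set $E$ has the following properties.

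L1. $E$ is compact and $\pi(E)=\Omega$.

L2. MFCQ holds at every point of $E$.

L3. For every $\mathcal C^1$ objective $f(x)$, if $(x,z)$ is a KKT point of the lifted problem, then $x$ is a KKT point of (NLP).

We denote the least possible $k$ by $\operatorname{aux}(\Omega)$. We write $\operatorname{aux}_s(\Omega)$ for the least $k$ among lifts that have a *section*, that is, a continuous map $x\mapsto(x,z(x))$ from $\Omega$ to $E$.

Both problems satisfy ACQ. So L3 says that the polar of $\pi T_E(x,z)$ is contained in the polar of $T_\Omega(x)$. Both cones are polyhedral, and $\pi T_E(x,z)\subseteq T_\Omega(x)$. Therefore, as in [13, Theorem 2.4], L3 is equivalent to

$$\pi\,T_E(x,z)=T_\Omega(x)\qquad\text{for all }(x,z)\in E.\tag{4}$$

At each $y\in E$ we split the auxiliary space $\mathbb R^k$ into the directions along the fibre of $\pi$ and those normal to it:

$$\xi(y)=\{w\in\mathbb R^k\mid(0,w)\in V_E(y)\},\qquad\eta(y)=\xi(y)^\perp.$$

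**Lemma 4.** *Let $E\subseteq\Omega\times\mathbb R^k$ be a compact locally MFCQ set of dimension $d+e$ that satisfies (4). Then $\xi$ and $\eta$ are vector bundles of ranks $e$ and $k-e$, and $N_E\cong\pi^*N_\Omega\oplus\eta$.*

*Proof.* By (4), $\pi$ maps $V_E(y)$ onto $V_\Omega(\pi y)$. Its kernel $\{0\}\times\xi$ is therefore a bundle of rank $e$. The map $(v,w)\mapsto w$ sends $N_E(y)$ into $\eta(y)$ and has kernel $N_\Omega(\pi y)\times\{0\}$. It is onto $\eta(y)$ by a dimension count, and the resulting exact sequence of bundles splits. □

**Theorem 2.** *The number $\operatorname{aux}_s(\Omega)$ is the least $k$ for which $\underline{\mathbb R}^k$ has a subbundle $\eta_0$ over $\Omega$ with $N_\Omega\oplus\eta_0$ trivial. If $d\ge2$, then*

$$\operatorname{aux}(\Omega)\le\operatorname{aux}_s(\Omega)\le2d-1.$$

*Proof.* For a lift, $N_E$ is trivial. Pulling back the isomorphism of Lemma 4 by a section gives $\eta_0$.

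Conversely, let $\eta_0$ be given. Approximate its orthogonal projector by a smooth symmetric matrix function, and take the spectral projector for the eigenvalues above $1/2$. This gives a smooth orthogonal projector $\Pi(x)$, defined near $\Omega$, whose range over $\Omega$ is isomorphic to $\eta_0$. Put

$$E=\{(x,z)\mid x\in\Omega,\ \Pi(x)z=0,\ \|z\|^2\le1\}.$$

Locally in $x$, a smooth change of variables $(x,z)\mapsto(x,Q(x)z)$ with $Q(x)$ orthogonal turns $E$ into the product of $\Omega$ and the unit ball of a fixed subspace. Thus $E$ is compact, locally MFCQ and satisfies (4). By Lemma 4, $N_E\cong\pi^*(N_\Omega\oplus\eta_0)$ is trivial. Lemma 3 now provides a lift, and $z(x)=0$ is a section.

For the bound, it suffices to embed $V_\Omega$ in $\underline{\mathbb R}^{2d-1}$, since $N_\Omega\oplus V_\Omega$ is trivial. By Whitney's theorem [18], the manifold interior of $\Omega$ immerses in $\mathbb R^{2d-1}$. The derivative of an immersion gives the required embedding over the interior. The boundary has a collar [6], so the identity of $\Omega$ is homotopic to a map $\iota$ with values in the interior. Hence $V_\Omega\cong\iota^*V_\Omega$ embeds as well. □

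Let $\Lambda$ be the tautological line bundle of $\mathcal P_\ell$, whose fibre at $uu^\top$ is $\mathbb Ru$, and let $a=w_1(\Lambda)$. We use the same symbols for their pullbacks. Recall that

$$V_{\mathcal P_\ell}\oplus\underline{\mathbb R}\cong\ell\Lambda,\tag{5}$$

where $\ell\Lambda$ is the direct sum of $\ell$ copies of $\Lambda$.

**Corollary 1.** *For odd $\ell\ge3$ and $d=\ell-1$, the number $\operatorname{aux}_s(\mathcal P_\ell)$ is the least dimension of a Euclidean space in which $\mathbb{RP}^d$ immerses. In particular, it equals $2d-1$ when $d$ is a power of two.*

*Proof.* An immersion in $\mathbb R^k$ embeds $V=V_{\mathcal P_\ell}$ in $\underline{\mathbb R}^k$, and Theorem 2 applies.

Conversely, a bundle $\eta_0\subseteq\underline{\mathbb R}^k$ as in Theorem 2 is stably isomorphic to $V$. By (5), $w_d(\eta_0)=a^d\ne0$ and $w_1(\eta_0)=a\neq0$. So the rank $e$ of $\eta_0^\perp$ satisfies $1\le e\le k-d$. The bundle $V\oplus\eta_0^\perp$ is stably trivial of rank greater than $d$, hence trivial. Hirsch's theorem [11] gives an immersion in $\mathbb R^{d+e}\subseteq\mathbb R^k$. The last assertion is the classical value of the immersion dimension [15, §4]. □

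**Remark 1.** Without L3, one auxiliary variable would suffice for every $\mathcal P_\ell$. The closed discs $D_i=\{X\in\mathcal P_\ell\mid X_{ii}\ge1/\ell\}$ cover $\mathcal P_\ell$, and $\bigcup_iD_i\times\{i\}$ has an MFCQ description by Lemma 3. Spurious KKT points then arise on the boundaries of the discs.

## 5 Lower bounds for rank-one projectors

A lift without a section can be much smaller than Corollary 1 suggests. For $\ell=17$, a section requires $31$ auxiliary variables, whereas (1) uses $17$. The reason is that the characteristic classes of $\Omega$ may vanish after pullback to $E$, so the preceding argument does not apply to general lifts.

Write $\ell=2^{4b+s}\ell'$ with $\ell'$ odd and $0\le s\le3$. The *Radon–Hurwitz number* is $\rho(\ell)=8b+2^s$. It satisfies $\rho(\ell)\le2\log_2\ell+2$.

**Theorem 3.** *Let $\ell\ge2$.*

1. *If $\ell$ is odd, then $\operatorname{aux}(\mathcal P_\ell)=\ell$.*
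2. *In general, $\ell-1-\rho(\ell)\le\operatorname{aux}(\mathcal P_\ell)\le\ell$.*
3. *We have $\operatorname{aux}(\mathcal P_\ell)=0$ if and only if $\ell\in\{2,4,8\}$.*

In Lemmas 5–7 we assume that $d=\ell-1\ge2$ and that $E$ is a lift of $\mathcal P=\mathcal P_\ell$ with exactly $d$ auxiliary variables. We denote the ranks of $\xi$ and $\eta$ by $e$ and $q=d-e$. Since $N_E$ is trivial, Lemma 4 and (5) show that

$$\eta\text{ is stably isomorphic to }\ell\Lambda\text{ over }E.\tag{6}$$

We will prove that $q\ge2$ for odd $\ell$, and that $q\le\rho(\ell)$ for all $\ell$.

### 5.1 Transporting the auxiliary variables

The first step is a version of Ehresmann's fibration argument for MFCQ systems.

**Lemma 5.** *Let $K$ be a compact metric space and let $X_t:K\to\mathcal P$, $t\in[0,1]$, be a homotopy. Every continuous $y_0:K\to E$ with $\pi y_0=X_0$ extends to a homotopy $y_t:K\to E$ with $\pi y_t=X_t$.*

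*Proof.* Let $v_0$ be an MFCQ direction at $y\in E$. The cone $T_{\mathcal P}(\pi y)$ is a subspace, so (4) gives $v_1\in T_E(y)$ with $\pi v_1=-\pi v_0$. Then $v_0+v_1$ is an MFCQ direction in $\{0\}\times\xi(y)$. Its projection onto $\{0\}\times\xi(y')$ is an MFCQ direction at nearby points $y'\in E$. A partition of unity therefore gives a continuous field of MFCQ directions $v(y)\in\{0\}\times\xi(y)$. By compactness, there is $\varepsilon>0$ such that

$$\min\{\hat g_j(y),\ \nabla\hat g_j(y)^\top v(y)\}\le-\varepsilon\qquad\text{for all }j\text{ and }y\in E.\tag{7}$$

Let $P$ be a smooth retraction of a neighbourhood of $\mathcal P$ onto $\mathcal P$, and define $\Phi(y)=(\hat h(y),P(\pi y))$ near $E$. We regard the second component as a map into the manifold $\mathcal P$. By L2 and (4), $\Phi$ is a submersion at each $y\in E$, and its derivative has kernel $\{0\}\times\xi(y)$.

For $y\in E$ and $X\in\mathcal P$, put $s=\|X-\pi y\|^{1/2}$ and consider the equation

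$$\Phi(y+sv(y)+\zeta)=(0,X),\qquad\zeta\perp\{0\}\times\xi(y).$$

By the implicit function theorem and compactness, it has a unique small solution whenever $s$ is below a fixed threshold. The solution is continuous in $(y,X)$ and satisfies, uniformly in $y$,

$$\|\zeta\|\le M\|\Phi(y+sv(y))-(0,X)\|\le M(o(s)+s^2)=o(s).$$

Put $R(y,X)=y+sv(y)+\zeta$. After lowering the threshold, (7) gives $\hat g(R(y,X))\le0$. Hence $R(y,X)\in E$, and so $\pi R(y,X)=P(\pi R(y,X))=X$. Moreover, $R(y,\pi y)=y$.

Finally, take a sufficiently fine subdivision $(t_i)$ of $[0,1]$ and define $y_t=R(y_{t_i},X_t)$ for $t\in[t_i,t_{i+1}]$. □

For $u\in S^d$, consider the fibre

$$F_u=F_{-u}=\{z\in\mathbb R^d\mid(uu^\top,z)\in E\}.$$

It is described by $\Phi=(0,uu^\top)$, $\hat g\le0$, and $v$ is an MFCQ direction for this system. By (c), $F_u$ is a topological manifold with boundary, of dimension $e$.

We will work on the compact space

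$$Y=\{(u,z,z')\mid u\in S^d,\ z,z'\in F_u\},\qquad\tau(u,z,z')=(-u,z',z).$$

The involution $\tau$ has no fixed points. Since $\hat h$ vanishes at both ends of a chord of a fibre, short chords are almost tangent:

$$\text{if }(u^i,z^i,z'^i)\to(u,z,z)\text{ in }Y\ \text{ and }\ \frac{z^i-z'^i}{\|z^i-z'^i\|}\to w,\ \text{ then }w\in\xi(uu^\top,z).\tag{8}$$

Choose $(u_0u_0^\top,z_0)\in E$ with $\|z_0\|$ maximal. By translating the auxiliary variables beforehand, we may assume that $z_0\ne0$. Let $\Sigma=S^d\cap u_0^\perp\cong S^{d-1}$ be the equator. For $u\in\Sigma$, let

$$m_t(u)=\sqrt{1-t^2}\,u_0+tu$$

be the meridian from $u_0$ to $u$.

Lemma 5 gives points $\sigma_t(u)\in F_{m_t(u)}$, continuous in $(t,u)$, with $\sigma_0(u)=z_0$. Note that $\sigma_1(-u)\in F_{-u}=F_u$. Applying Lemma 5 backwards in $t$, we obtain continuous $\sigma'_t(u)\in F_{m_t(u)}$ with $\sigma'_1(u)=\sigma_1(-u)$. The homotopy $\beta_t=(m_t,\sigma_t,\sigma'_t):\Sigma\to Y$ satisfies

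$$\beta_1(-u)=\tau\beta_1(u),\qquad\beta_0(\Sigma)\subseteq\{u_0\}\times\{z_0\}\times F_{u_0}.\tag{9}$$

In words, an equivariant sphere in $Y$ can be deformed into a single fibre. Both restrictions on $q$ follow from this.

### 5.2 The codimension of the fibres

**Lemma 6.** *If $\ell$ is odd, then $q\ge2$.*

*Proof.* By (6), $w_1(\eta)=a$ on $E$. We use Borsuk's theorem that an odd map $S^{d-1}\to\mathbb R^d\setminus\{0\}$ is not null-homotopic. The choice of $z_0$ gives

$$z_0^\top(z_0-z')>0\qquad\text{for all }z'\in F_{u_0}\setminus\{z_0\}.\tag{10}$$

*Suppose that $q=0$.* Then $a=0$ on $E$, so there is a continuous map $\hat u:E\to S^d$ with $\hat u(X,z)\hat u(X,z)^\top=X$. For $z\in F_u$, put $\delta(u,z)=u^\top\hat u(uu^\top,z)\in\{-1,1\}$. This sign is locally constant, and it is odd in $u$.

Along $(m_t(u),\sigma_t(u))$, it equals $\delta_0=\delta(u_0,z_0)$. Along $(m_t(u),\sigma'_t(u))$, it equals

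$$\delta(u,\sigma_1(-u))=-\delta(-u,\sigma_1(-u))=-\delta_0.$$

Hence $\sigma_t-\sigma'_t$ never vanishes. This map is odd for $t=1$. For $t=0$ it takes values in an open half-space, by (10). This contradicts Borsuk's theorem.

*Suppose that $q=1$.* Then the line bundles $\eta$ and $\Lambda$ are isomorphic. So there are unit vectors $\nu(u,z)\in\eta(uu^\top,z)$, depending continuously on $(u,z)$, with $\nu(-u,z)=-\nu(u,z)$. Replacing $\nu$ by $-\nu$ if necessary, we assume that $z_0^\top\nu(u_0,z_0)\ge0$. For $\varepsilon>0$, define on $Y$

$$\Delta_\varepsilon(u,z,z')=z-z'+\varepsilon\big(\nu(u,z)+\nu(u,z')\big).$$

Then $\Delta_\varepsilon\circ\tau=-\Delta_\varepsilon$.

Let $\varepsilon_i\downarrow0$ and let $(u^i,z^i,z'^i)\to(u,z,z')$ in $Y$. Along a subsequence,

$$\frac{\Delta_{\varepsilon_i}(u^i,z^i,z'^i)}{\|z^i-z'^i\|+2\varepsilon_i}\longrightarrow(1-\lambda)w+\lambda\nu(u,z),\qquad\lambda\in[0,1].\tag{11}$$

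Here $w$ is a limit of normalized chords, and its term is absent if $\lambda=1$. If $z\ne z'$, then $\lambda=0$. If $z=z'$, then $w\perp\nu(u,z)$ by (8). In both cases the limit is nonzero. By compactness, $\Delta_\varepsilon$ has no zeros on $Y$ for small $\varepsilon$.

If in addition $(u^i,z^i)=(u_0,z_0)$ for all $i$, the limit in (11) has nonnegative inner product with $z_0$, by (10). Being nonzero, it does not lie on the ray $\{-sz_0\mid s\ge0\}$. Consequently, for small $\varepsilon$, the map $\Delta_\varepsilon\circ\beta_0$ avoids this ray and is null-homotopic in $\mathbb R^d\setminus\{0\}$. It is also homotopic there to the odd map $\Delta_\varepsilon\circ\beta_1$, a contradiction. □

The second restriction uses the following consequence of [1, 5]. A *stable map* is a map defined after sufficiently many suspensions.

**Theorem 4** (Adams, Atiyah). *Let $2\le q<\ell$. If a stable map $S^{\ell-1}\to\mathbb{RP}^{\ell-1}/\mathbb{RP}^{\ell-q-1}$ induces an isomorphism on integral homology in degree $\ell-1$, then $q\le\rho(\ell)$.*

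The same conclusion holds if the map is only nonzero on mod 2 homology in that degree. Indeed, the integral homology group of the target must then be nonzero, so $\ell$ is even and the map has odd degree. The covering $S^{\ell-1}\to\mathbb{RP}^{\ell-1}$ supplies a map of degree two. Subtracting a multiple of it gives a stable map of degree one.

**Lemma 7.** *We have $q\le\rho(\ell)$.*

*Proof.* Since $\rho(\ell)\ge1$, we may assume that $q\ge2$, that is, $e\le d-2$.

*Step 1: a factorization of $a^d$.* Let $\bar Y=Y/\tau$. The line bundle associated with the double cover $Y\to\bar Y$ is the pullback of $\Lambda$. We identify $E$ with the image in $\bar Y$ of the diagonal $\{z=z'\}$. The difference $z-z'$ defines a section $\Delta$ of $\underline{\mathbb R}^d\otimes\Lambda$ over $\bar Y$, and its zero set is $E$.

Extend the orthogonal splitting $\underline{\mathbb R}^d=\xi\oplus\eta$ to an open neighbourhood $U$ of $E$ in $\bar Y$. A bundle isomorphism over a closed set extends to a neighbourhood, so we may assume that (6) holds over $U$. By (8), we may also assume that the component $\Delta_\xi$ of $\Delta$ in $\xi\otimes\Lambda$ vanishes only on $E$.

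Pull back the mod 2 Thom class of $\xi\otimes\Lambda$ by $\Delta_\xi$. By excision, this gives a class

$$\tilde\theta\in H^e(U,U\setminus E)\cong H^e(\bar Y,\bar Y\setminus E).$$

Let $\theta$ be its image in $H^e(\bar Y)$. On $U$, the section $\Delta$ is homotopic to $(\Delta_\xi,0)$ through sections with no zeros outside $E$. By the product formula for Thom classes, the pullback by $\Delta$ of the Thom class of $\underline{\mathbb R}^d\otimes\Lambda$ equals $\tilde\theta\,w_q(\eta\otimes\Lambda)$.

The image of this pullback in $H^d(\bar Y)$ is $w_d(d\Lambda)=a^d$. On the other hand, (6) gives, over $U$,

$$w_q(\eta\otimes\Lambda)=\sum_{i=0}^qw_i(\eta)a^{q-i}=\kappa a^q,\qquad\kappa=\sum_{i=0}^q\binom\ell i\bmod2.$$

Therefore

$$a^d=\kappa\,a^q\theta\qquad\text{in }H^d(\bar Y).\tag{12}$$

*Step 2: restriction to the equator.* Put $\omega=a^{d-1}+\kappa a^{q-1}\theta$. By (12), $a\omega=0$. The Gysin sequence of the double cover,

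$$H^{d-1}(Y)\xrightarrow{\ \text{transfer}\ }H^{d-1}(\bar Y)\xrightarrow{\ a\ }H^d(\bar Y),$$

shows that $\omega$ is the transfer of some $\omega'\in H^{d-1}(Y)$.

By (9), $\beta_1$ is homotopic to a map that factors through $F_{u_0}$. This fibre is a manifold of dimension $e\le d-2$, so $\beta_1^*\omega'=0$. Being equivariant, $\beta_1$ induces a map $\bar\beta:\mathbb{RP}^{d-1}\to\bar Y$ that pulls $\Lambda$ back to the tautological bundle. Naturality of the transfer gives $\bar\beta^*\omega=0$. Since $a^{d-1}\ne0$ on $\mathbb{RP}^{d-1}$, we conclude that

$$a^{q-1}\,\bar\beta^*\theta\ne0\qquad\text{in }H^{d-1}(\mathbb{RP}^{d-1}).\tag{13}$$

*Step 3: a stable map.* Over the open set $\bar\beta^{-1}(U)\subseteq\mathbb{RP}^{d-1}$, the section $\bar\beta^*\Delta_\xi$ has a compact zero set. Give its bundle a smooth structure, and approximate the section by a smooth one that is transverse to the zero section. We take the approximation fine enough that the linear homotopy between the two sections has no zeros outside a compact set.

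The new zero set is a closed manifold $Z$ of dimension $d-1-e=q-1$. Its normal bundle is $\bar\beta^*(\xi\otimes\Lambda)|_Z$, and it is Poincaré dual to $\bar\beta^*\theta$. By (13),

$$\langle a^{q-1},[Z]\rangle=1.\tag{14}$$

We now compute in real $K$-theory. Over $U$, (6) gives $[\xi]=e+\ell-\ell[\Lambda]$. Since $\Lambda\otimes\Lambda$ is trivial, $[\xi\otimes\Lambda]=(e+\ell)[\Lambda]-\ell$. The tangent bundle of $\mathbb{RP}^{d-1}$ has class $d[\Lambda]-1$. Hence

$$[TZ]=d[\Lambda]-1-(e+\ell)[\Lambda]+\ell=(\ell-1)-(\ell-q)[\Lambda].$$

Thus $(\ell-q)\Lambda$ is a stable normal bundle of $Z$. The Pontryagin–Thom collapse gives a stable map from $S^{\ell-1}$ to the Thom space of $(\ell-q)\Lambda$ over $Z$. It sends the mod 2 fundamental class to the class corresponding to $[Z]$ under the Thom isomorphism.

By cellular approximation, the inclusion of $Z$ in $\mathbb{RP}^{d-1}$ is homotopic to a map $Z\to\mathbb{RP}^{q-1}$. By (14), this map has mod 2 degree one. The Thom space of $(\ell-q)\Lambda$ over $\mathbb{RP}^{q-1}$ is $\mathbb{RP}^{\ell-1}/\mathbb{RP}^{\ell-q-1}$ [5]. Composing the collapse with the induced map of Thom spaces, we obtain a stable map

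$$S^{\ell-1}\to\mathbb{RP}^{\ell-1}/\mathbb{RP}^{\ell-q-1}$$

that is nonzero on mod 2 homology in degree $\ell-1$. Theorem 4 and the observation after it give $q\le\rho(\ell)$. □

*Proof of Theorem 3.* System (1) is a lift, so $\operatorname{aux}(\mathcal P_\ell)\le\ell$. The lower bound in item 2 is trivial for $\ell=2$.

Let $\ell\ge3$, and suppose that a lift has $k\le d=\ell-1$ auxiliary variables. Add $d-k$ further variables, each constrained to be zero. The result is a lift with exactly $d$ auxiliary variables, and its bundle $\xi$ still has rank $e\le k$. By Lemma 7,

$$k\ge e=d-q\ge\ell-1-\rho(\ell).$$

This proves item 2. For odd $\ell$, Lemmas 6 and 7 give $2\le q\le\rho(\ell)=1$. Hence no lift with $k\le\ell-1$ exists, which proves item 1.

For item 3, note that $\ell-1-\rho(\ell)>0$ unless $\ell\in\{2,4,8\}$. In these three cases $\mathbb{RP}^{\ell-1}$ is parallelizable, so $N_{\mathcal P_\ell}$ is stably trivial. Its rank $\ell(\ell-1)/2+1$ exceeds $\ell-1$, so it is trivial. Lemma 3 then gives a lift with $k=0$. □

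**Corollary 2.** *Theorem 3 remains true if MFCQ is replaced by CRSC in L2.*

*Proof.* Let $E$ be a lift of $\mathcal P_\ell$ in this weaker sense. CRSC implies ACQ, so (4) still holds. By Theorem 1, a connected component $E_0$ of $E$ is open in $E$ and has an MFCQ description. It is compact and satisfies (4). The proof of Lemma 5 does not use surjectivity of $\pi$, so paths in $\mathcal P_\ell$ can be lifted to $E_0$. Hence $\pi(E_0)=\mathcal P_\ell$, and $E_0$ is a lift in the sense of Definition 3 with the same auxiliary variables. □

With C-CRSC in L2, by contrast, Example 2 shows that no auxiliary variables are needed for any $\ell$.

## 6 Conclusions

CRSC and C-CRSC both allow MFCQ to be restored around a feasible point. On a connected feasible set, CRSC everywhere also gives a single reduction valid at all points, and C-CRSC does not. For rank-one projectors of odd order $\ell\ge3$, every compact extended formulation with MFCQ (or CRSC) and no spurious KKT points needs $\ell$ auxiliary variables. This is one more than the dimension of the feasible set.

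Two questions remain open. For even $\ell\notin\{2,4,8\}$, Theorem 3 determines $\operatorname{aux}(\mathcal P_\ell)$ only to within $\rho(\ell)+1$, and we do not know whether (1) is optimal. For compact connected sets of even dimension $d\ge2$ that are MFCQ-reducible everywhere, the largest value of $\operatorname{aux}(\Omega)$ lies between $d+1$ and $2d-1$. These bounds agree for $d=2$, and we do not know the value for larger $d$.
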